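\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{From Circuits to ResNets and Back:\\ A Short Proof of the Sandwich Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot's sandwich bound places the ResNet norm of a function between two norms that combine circuit size with H\"older regularity. We give a short, self-contained proof, with the same exponents and with constants polynomial in the dimensions. Circuits become a ResNet by taking the median of shifted copies of one min/max computation, so no triangulation is needed. A ResNet becomes a circuit by sampling each layer directly. One point of the definition matters: the Lipschitz constants in the ResNet norm involve hidden states that no input produces. We prove the whole bound when these states are clamped to the range of the true activations, as they are in the original pruning procedure. Without clamping, our proofs of the upper bound and of the H\"older lower bound still apply, but we show that the remaining inequality would imply $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$.
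\end{abstract}

\section{Introduction}

A function can be called simple because a small circuit approximates it, or because a neural network with small weights does. The main theorem of Jacot \citep[Theorem 2]{jacot} says that for residual networks (ResNets) and H\"older functions, these two notions agree up to a squaring of the circuit size.

The original proof goes through the convex geometry of the Harder than Monte Carlo (HTMC) norm. One direction uses a convexity theorem and a composition inequality for this norm. The other interpolates circuits on nested Tetrakis triangulations, and builds a network that locates the simplex containing the input and lists weighted binary codes for its vertices. We use none of these tools. Three observations replace them:
\begin{itemize}
\item \emph{There is no need to interpolate.} A network can read the digits of its input except near grid boundaries. Among suitably shifted grids, most keep a given input away from the boundaries at all relevant scales, and a median discards the others.
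\item \emph{There is no need to track Lipschitz constants.} After one rescaling of the input, every gate of our construction is nonexpansive. Its cost is just the size of the numbers it handles.
\item \emph{A residual layer is a nested expectation.} A standard estimator therefore sparsifies both of its weight matrices at once.
\end{itemize}
Section \ref{sec:setup} states the theorem and explains the clamping convention. Section \ref{sec:proof} contains the whole proof. Section \ref{sec:clamp}, on which the proof does not depend, shows why some such convention is needed.

\subsection{Related Works}

\textbf{The sandwich bound:} The only earlier proof we know is that of \citep{jacot}. From it we keep the H\"older estimate, the simulation of Boolean gates by $\min$ and $\max$, the telescoping over accuracies, and the idea of pruning layer by layer with multilevel Monte Carlo and clamping. Recent work on circuit emulation \citep{kratsios} and on random compression of networks \citep{shamir} concerns other complexity measures.

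\textbf{Shifts and medians:} Lu, Shen, Yang and Zhang \citep{lu} and Siegel \citep{siegel} use medians to remove the region where digit extraction fails. Diagonal shifts with an odd denominator come from Chan's work on quadtrees \citep{chan}, and the folding map is a rescaling of Telgarsky's \citep{telgarsky}. Our contribution is to combine these devices within the budget of the ResNet norm.

\textbf{Sampling:} Our estimator is multilevel Monte Carlo for nested expectations \citep[Section 9]{giles}, applied to Maurey's sampling of weights. Allocating samples to layers with the exponent $\frac23$ goes back to Bartlett, Foster and Telgarsky \citep{bft}. The difficulty that bounds on true activations need not hold for perturbed ones also arises in Wei and Ma \citep{weima}.

\section{Setup and Main Results}\label{sec:setup}

We write $n=d_{in}$ and $m=d_{out}$, and consider functions $f:\Omega\to\R^m$ on $\Omega=[0,1]^n$. A hyper-rectangle $S\Omega$ is handled by passing to $f\circ S$ and $W_{in}S$. The norm $\|\cdot\|$ is Euclidean, $\pi$ is any probability measure on $\Omega$, and $\|f\|_{C^\alpha}=\sup_{x\neq x'}\|f(x)-f(x')\|/\|x-x'\|^\alpha$ for $\alpha\in(0,1]$. Absolute values and inequalities of arrays are entrywise. We put $\sigma(u)=\max(u,0)$, and $[u]_\beta=\max(-\beta,\min(\beta,u))$ denotes a clamp.

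\subsection{Real-to-bin computation}

A circuit has NOT gates and binary AND and OR gates. It reads binary digits of $x$, where expansions terminate when possible, except that $1=0.11\ldots$\,. Each output coordinate is a sign and a list of binary digits, one gate for each. As in \citep{jacot}, the output may be multiplied by a fixed real scale at no cost, and the empty circuit computes $0$.

Let $|A|_p^p$ be the minimum of $\sum_\ell n_\ell^p$ over all arrangements of the gates of $A$ in successive layers of sizes $n_\ell$. For $X=L_2(\pi)$ or $L_\infty$, define
\[
C_p(f,\epsilon;X)=\min_{\|A-f\|_X\le\epsilon}|A|_p,
\qquad
\|f\|_{M_p^\gamma(X)}^\gamma=\sup_{\epsilon>0}\epsilon^\gamma C_p(f,\epsilon;X).
\]
We omit $p$ when $p=1$, and $X$ when $X=L_2(\pi)$. These HTMC norms are homogeneous. They also bound $\|f\|_X$, because a circuit with $|A|_p<1$ is empty.

\subsection{ResNet computation}\label{sec:resnet}

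A ResNet with parameters $\theta$, of any width and depth, consists of maps
\[
h_0(x)=W_{in}x,\qquad h_\ell(z)=W_\ell\,\sigma(V_\ell(z,1)),\qquad h_{L+1}(z)=W_{out}(z,1),
\]
where $1\le\ell\le L$. Its activations are $\alpha_0=h_0$ and $\alpha_\ell=\alpha_{\ell-1}+h_\ell\circ\alpha_{\ell-1}$, and its output is $f_\theta=h_{L+1}\circ\alpha_L$. Let $c_{\ell,k}=\sup_\Omega|\alpha_{\ell,k}|$ and $c_{-1}=(1,\dots,1)$. Let $B_\ell$ be the box $\{z:|z|\le c_\ell\}$, and put
\[
w_0=|W_{in}|c_{-1},\qquad w_\ell=|W_\ell||V_\ell|(c_{\ell-1},1),\qquad w_{L+1}=|W_{out}|(c_L,1).
\]
For $0\le\ell\le L+1$ and $y,y'\in B_{\ell-1}$ with $|y-y'|\le\eta c_{\ell-1}$, we then have
\begin{equation}\label{eq:w}
|h_\ell(y)|\le w_\ell,\qquad |h_\ell(y)-h_\ell(y')|\le\eta w_\ell .
\end{equation}
Let $F_\ell$ be the \emph{tail map}, which sends the state at layer $\ell$ to the output. A positive diagonal matrix $D_\ell$, with entries $D_{\ell,k}$, is \emph{admissible} if $\|F_\ell(z)-F_\ell(z')\|\le\|D_\ell(z-z')\|$ for all $z,z'$. We set $F_{L+1}=\mathrm{id}$ and $D_{L+1}=I$. The parameter complexity and the ResNet norm of \citep{jacot} are
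\begin{gather*}
R(\theta)^{2/3}=\inf_{D_0,\dots,D_L\text{ admissible}}\ \sum_{\ell=0}^{L+1}a_\ell^{2/3},\qquad a_\ell=\|D_\ell w_\ell\|_1,\\
\|f\|_{R^\omega}^\omega=\sup_{\epsilon>0}\ \epsilon^{\omega-1}\inf_{\|f_\theta-f\|_\infty\le\epsilon}R(\theta).
\end{gather*}
Both are homogeneous, as one sees by scaling $W_{out}$ and $D_0,\dots,D_L$ together.

\emph{Clamping.} The identity $F_\ell\circ\alpha_\ell=f_\theta$ determines $F_\ell$ only on true activations. With $P_\ell$ the coordinatewise clamp onto $B_\ell$, we extend it by
\begin{equation}\label{eq:tail}
F_L=h_{L+1}\circ P_L,\qquad F_{\ell-1}=F_\ell\circ(\mathrm{id}+h_\ell)\circ P_{\ell-1}\quad(1\le\ell\le L).
\end{equation}
This changes neither the network nor its activations. The most literal reading of the definition in \citep{jacot} omits the $P_\ell$. We write $R_\circ$ for that version.

The pruning argument in \citep[Proposition 5 and Theorem 11]{jacot} does clamp after every layer, and asserts that this can only reduce the error. That step is justified when each $\mathrm{id}+h_\ell$ maps all of $B_{\ell-1}$ into $B_\ell$, whereas the definition guarantees this only for true activations. For networks with this property, $F_\ell$ is the unclamped tail composed with $P_\ell$. Then $R(\theta)\le R_\circ(\theta)$, so our pruning bound holds for them in either reading.

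\subsection{Sandwich bound}

\begin{thm}\label{thm:main}
For all $\omega>1$ and $\delta>0$,
\[
\|f\|_{M^{2\omega+\delta}(L_2(\pi))}+\|f\|_{C^{1/\omega}}
\lesssim\|f\|_{R^\omega}
\lesssim\|f\|_{M_{2/3}^{\omega-\delta}(L_\infty)}+\|f\|_{C^{1/(\omega-\delta)}},
\]
where on the right $\omega-\delta\ge1$, so that the H\"older exponent lies in $(0,1]$. The first constant depends only on $\omega$ and $\delta$. For fixed $\omega$ and $\delta$, the second is polynomial in $n$ and $m$.
\end{thm}

\begin{proof}[Structure of the proof]
The H\"older term on the left is Proposition \ref{prop:holder}, the HTMC term on the left is Theorem \ref{thm:prune}, and the right inequality is Theorem \ref{thm:construct}.
\end{proof}

The proofs of Proposition \ref{prop:holder} and Theorem \ref{thm:construct} hold word for word for $R_\circ$. We do not claim Theorem \ref{thm:prune} for $R_\circ$ and arbitrary networks. By Proposition \ref{prop:collapse}, that statement would give polynomial-size circuits for factoring.

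\section{Proof of the Sandwich Bound}\label{sec:proof}

\subsection{Basic Properties}

\begin{prop}\label{prop:holder}
We have $\|f_\theta\|_\infty\le R(\theta)$ and $\|f\|_{C^{1/\omega}}\le3\|f\|_{R^\omega}$.
\end{prop}

\begin{proof}
By \eqref{eq:w}, $\|f_\theta\|_\infty\le a_{L+1}$ and $f_\theta=F_0\circ h_0$ is $a_0$-Lipschitz. If $\|f\|_{R^\omega}<1$, it follows that $\|f(x)-f(x')\|\le2\epsilon+\epsilon^{1-\omega}\|x-x'\|$ for every $\epsilon>0$. Take $\epsilon=\|x-x'\|^{1/\omega}$.
\end{proof}

The next fact is needed only to control rounding errors independently of the depth. Fix admissible matrices. Define the \emph{scale} of coordinate $k$ at layer $\ell$ as
\[
s_{\ell,k}=c_{\ell-1,k}+a_\ell/D_{\ell,k},
\]
omitting the first term for $\ell=0$ and $\ell=L+1$, which have no skip connection. Let $\lambda_{\ell,k}\le D_{\ell,k}$ be the Lipschitz constant of $F_\ell$ in its $k$-th coordinate.

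\begin{prop}\label{prop:scale}
We have $\lambda_{\ell,k}s_{\ell,k}\le2\sum_{\ell'\ge\ell}a_{\ell'}$.
\end{prop}

\begin{proof}
The term $a_\ell/D_{\ell,k}$ contributes at most $a_\ell$. For $1\le\ell\le L$ we have
\[
\lambda_{\ell,k}c_{\ell-1,k}\le\lambda_{\ell,k}c_{\ell,k}+a_\ell,
\qquad
\lambda_{\ell,k}c_{\ell,k}\le\lambda_{\ell+1,k}c_{\ell,k}+a_{\ell+1},
\]
where the term with $\lambda_{\ell+1,k}$ is absent if $\ell=L$. The first inequality holds because $c_{\ell-1}\le c_\ell+w_\ell$ by \eqref{eq:w}. For the second, assume $c_{\ell,k}>0$. Moving $z_k$ by $t$ moves only the $k$-th coordinate of $P_\ell z$, by at most $|t|$. By \eqref{eq:w} it moves $h_{\ell+1}(P_\ell z)$ by at most $|t|w_{\ell+1}/c_{\ell,k}$, and \eqref{eq:tail} gives the inequality. Now apply the two inequalities alternately.
\end{proof}

\subsection{Pruning Bound}

We first sample a single layer, and drop its index from the notation.

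\begin{prop}\label{prop:sample}
Let $h=h_\ell$, $D=D_\ell$, $c=c_{\ell-1}$ and $a=a_\ell>0$. For every integer $Q\ge0$ there is a random map $H$ such that
\[
\E\|aH(y)-Dh(y)\|^2\le7(Q+1)2^{-Q}a^2\qquad\text{for all }y\in B_{\ell-1}.
\]
All but at most $2^{Q+1}$ coordinates of $H$ vanish identically. The others are computed from the numbers $u_j=y_j/c_j$ (with $0/0=0$) by $O((Q+1)2^Q)$ additions, negations, ReLUs and divisions by powers of two.
\end{prop}

\begin{proof}
Treat the bias as a coordinate with $y_j=c_j=1$, so that $h(y)=W\sigma(Vy)$. For the two end layers, take $V=I$ and read the identity for $\sigma$. Draw $(k,i,j)$ with probability $D_k|W_{ki}||V_{ij}|c_j/a$. Given $(k,i)$, the variable $X=\sgn(V_{ij})u_j\in[-1,1]$ has mean $\mu=(Vy)_i/(|V|c)_i$. Hence, with $e_k$ the $k$-th basis vector,
\[
Dh(y)=a\,\E\big[\sgn(W_{ki})\,\sigma(\mu)\,e_k\big].
\]
Given $(k,i)$, take independent copies $X_1,X_2,\dots$ of $X$. Let $Y_q$ be $\sigma$ applied to the average of the first $2^q$ of them, and let $Y_{-1}=0$. Then $\E(Y_q-\sigma(\mu))^2\le2^{-q}$ for $q\ge-1$, so $\E(Y_q-Y_{q-1})^2\le6\cdot2^{-q}$. Using independent samples throughout, define
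\[
H=\sum_{q=0}^Q\Big(\text{average of $2^{Q-q}$ copies of }\sgn(W_{ki})(Y_q-Y_{q-1})e_k\Big).
\]
The expectations telescope, so $\|\E H-Dh/a\|^2\le2^{-Q}$. Each of the $Q+1$ terms has variance at most $6\cdot2^{-Q}$ and takes $O(2^Q)$ operations.
\end{proof}

\begin{thm}\label{thm:prune}
For $\gamma>2$ we have $\|f_\theta\|_{M^\gamma}\lesssim R(\theta)$, with a constant depending only on $\gamma$. Consequently $\|f\|_{M^{2\omega+\delta}}\lesssim\|f\|_{R^\omega}$.
\end{thm}

\begin{proof}
Suppose that $\sum_\ell a_\ell^{2/3}\le1$, so that also $\sum_\ell a_\ell\le1$. For each $N=2^b$ with $b\ge1$, we build a circuit with $O(b^3N)$ gates and $L_2(\pi)$ error $O(\sqrt{b/N})$. The empty circuit has error at most $1$, so the first claim follows by homogeneity.

\textbf{1. Sampling.} If $Na_\ell^{2/3}\ge1$, draw $H_\ell$ from Proposition \ref{prop:sample} with $2^Q\le Na_\ell^{2/3}<2^{Q+1}$, independently for each layer. Otherwise let $H_\ell=0$, which by \eqref{eq:w} makes an error of at most $a_\ell\le a_\ell^{2/3}N^{-1/2}$. In both cases
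\begin{equation}\label{eq:layer}
\big(\E\|a_\ell H_\ell(y)-D_\ell h_\ell(y)\|^2\big)^{1/2}\le a_\ell^{2/3}\sqrt{14(b+1)/N}\qquad(y\in B_{\ell-1}).
\end{equation}
Say that layer $\ell$ \emph{writes} the coordinates $k$ that were drawn for $H_\ell$. All layers together make at most $2N$ writes and $O(bN)$ operations.

\textbf{2. The circuit.} We run the sampled network on \emph{words}, meaning fixed-point numbers with $O(b)$ digits. Let $\eta=N^{-2}$. We define states $z_0,\dots,z_{L+1}$ in order. The input of layer $\ell$ is $y=P_{\ell-1}z_{\ell-1}$, or $y=x$ if $\ell=0$. A write produces a word $\xi\in\eta\Z$ and sets $z_{\ell,k}=s_{\ell,k}\xi$. Every other coordinate keeps the value $y_k$, at no cost. Here and below, terms that come from the skip connection are replaced by $0$ at the two end layers.

\emph{Reading.} We obtain a word $u_j\in[-1,1]$ within $\eta$ of $y_j/c_{\ell-1,j}$ using $O(b^2)$ gates. For $\ell=0$, truncate $x_j$. If $j$ was never written or $c_{\ell-1,j}=0$, take $u_j=0$. Otherwise let $\xi$ be the last word written to $j$. A composition of clamps is a clamp, so $y_j/c_{\ell-1,j}=[\beta\xi]_\kappa$ with $\beta\ge0$ and $\kappa\in[0,1]$ independent of $x$. Since $\xi\in\eta\Z$, we may cap $\beta$ at $1/\eta$. One multiplication and one clamp of words then suffice.

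This rule defines $\hat y_j=c_{\ell-1,j}u_j$ for every $j$, although the circuit evaluates only the $u_j$ it needs. The vector $\hat y$ lies in $B_{\ell-1}$ and is independent of $H_\ell$.

\emph{Writing.} Compute the word $H_\ell(\hat y)_k$ exactly. Then compute $\xi\in\eta\Z$ within $\eta$ of
\[
\big(c_{\ell-1,k}u_k+(a_\ell/D_{\ell,k})H_\ell(\hat y)_k\big)\big/s_{\ell,k},
\]
which is a fixed convex combination of two words.

The circuit has $O(b^3N)$ gates. Its output is $z_{L+1}$, whose coordinates share the scale $a_{L+1}$. By construction,
\[
z_\ell=y+a_\ell D_\ell^{-1}H_\ell(\hat y)+r_\ell,
\]
where $|r_{\ell,k}|\le2\eta s_{\ell,k}$ if $k$ is written, and $r_{\ell,k}=0$ otherwise.

\textbf{3. The error.} By \eqref{eq:tail}, $F_\ell(y+h_\ell(y))$ equals $F_{\ell-1}(z_{\ell-1})$, or $f_\theta(x)$ if $\ell=0$. So $z_{L+1}-f_\theta(x)$ is the sum over $\ell$ of $F_\ell(z_\ell)-F_\ell(y+h_\ell(y))$. By admissibility and \eqref{eq:w}, this difference has norm at most
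\[
\|a_\ell H_\ell(\hat y)-D_\ell h_\ell(\hat y)\|+\eta a_\ell+\sum_k\lambda_{\ell,k}|r_{\ell,k}|.
\]
Each write contributes at most $4\eta$ to the last sum, by Proposition \ref{prop:scale}. Thus \eqref{eq:layer} and Minkowski's inequality give, for every $x$,
\[
\big(\E\|z_{L+1}-f_\theta(x)\|^2\big)^{1/2}\le\sqrt{14(b+1)/N}+\eta+8N\eta=O(\sqrt{b/N}).
\]
Integrating the square against $\pi$, we find samples that achieve this error in $L_2(\pi)$.

For the second claim, let $\|f\|_{R^\omega}<1$. For every $\epsilon$, some network with $R(\theta)\le\epsilon^{1-\omega}$ is within $\epsilon$ of $f$. Hence $C(f,2\epsilon)\lesssim(R(\theta)/\epsilon)^\gamma\le\epsilon^{-\omega\gamma}$. Take $\gamma=2+\delta/\omega$.
\end{proof}

\subsection{Construction Bound}

A \emph{program} is a layered circuit over the reals, with inputs $\Lambda x_1,\dots,\Lambda x_n$ for some $\Lambda>0$ and with gates
\[
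\min(u,v),\quad\max(u,v),\quad-u,\quad u+\beta,\quad[u]_\beta,\quad\tfrac1r(u_1+\dots+u_r),
\]
where $\beta$ is a constant. The \emph{amplitude} of a gate is the largest absolute value of its arguments, including $\beta$, as $x$ ranges over $\Omega$.

\begin{prop}\label{prop:program}
Suppose that a program computes $g/\kappa:\Omega\to\R^m$, where $\kappa>0$, and that the amplitudes in its layer $\ell$ sum to $\nu_\ell$. Then $g=f_\theta$ for a ResNet with
\[
R(\theta)^{2/3}\le(\kappa\sqrt m)^{2/3}\Big((n\Lambda)^{2/3}+\sum_\ell(6\nu_\ell)^{2/3}\Big)+(m\|g\|_\infty)^{2/3}.
\]
\end{prop}

\begin{proof}
Give each input and each gate its own coordinate. The matrix $W_{in}$ loads $\Lambda x$ and zeros, and $W_{out}$ multiplies the output coordinates by $\kappa$. Layer $\ell$ overwrites the coordinate $z_k$ of each of its gates, by adding the value of the gate and subtracting $z_k$. This is a residual layer, because $u=\sigma(u)-\sigma(-u)$ and
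\begin{gather*}
\max(u,v)=u+\sigma(v-u),\qquad\min(u,v)=u-\sigma(u-v),\\
[u]_\beta=u-\sigma(u-\beta)+\sigma(-u-\beta).
\end{gather*}
The subtraction adds nothing to $w_\ell$, since $c_{\ell-1,k}=0$. So these formulas give $\|w_\ell\|_1\le6\nu_\ell$. Also $\|w_0\|_1=n\Lambda$ and $\|w_{L+1}\|_1\le m\|g\|_\infty$. Every $\mathrm{id}+h_\ell$ and every $P_\ell$ is nonexpansive in the sup norm, so $D_\ell=\kappa\sqrt m\,I$ is admissible.
\end{proof}

Next we extract digits. Fix $J\ge1$ and let $T=2nJ+1$. For a \emph{shift} $t\in\{0,\dots,T-1\}$, fold each coordinate of $x\in\Omega$ repeatedly:
\[
v_{i,0}=x_i-t/T,\qquad v_{i,j+1}=|v_{i,j}|-2^{-j-1}.
\]
Let $\tau_{i,j}\in\{\pm1\}$ be the sign of $v_{i,j}$, taken to be $+1$ at zero. Induction on $j$ gives
\begin{equation}\label{eq:fold}
|v_{i,j}|\le2^{-j},\qquad x_i-\frac tT=\sum_{r<j}\tau_{i,0}\cdots\tau_{i,r}\,2^{-r-1}\pm v_{i,j}.
\end{equation}
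So the first $j$ signs determine $x_i$ to within $2^{-j}$. Call $t$ \emph{good} for $x$ if $|v_{i,j}|\ge2^{-j}/(2T)$ for all $i$ and all $0\le j<J$.

\begin{prop}\label{prop:shift}
For every $x\in\Omega$, more than half of the shifts are good.
\end{prop}

\begin{proof}
If $t$ fails at $(i,j)$, then by \eqref{eq:fold} the number $2^j(x_i-t/T)$ is at distance less than $1/(2T)$ from $\Z$. If $t'$ also fails at $(i,j)$, then $2^j(t-t')/T$ is at distance less than $1/T$ from $\Z$, and so it is an integer. As $T$ is odd, $t=t'$. Hence at most $nJ$ shifts fail.
\end{proof}

\begin{thm}\label{thm:construct}
Let $\gamma=\omega-\delta\ge1$. Then $\|f\|_{R^\omega}\lesssim\|f\|_{M^\gamma_{2/3}(L_\infty)}+\|f\|_{C^{1/\gamma}}$, with a constant polynomial in $n$ and $m$.
\end{thm}

\begin{proof}
Assume that both norms on the right are at most $1$. Then $\|f\|_\infty\le1$, and there are circuits $A_k$ with $\|A_k-f\|_\infty\le2^{-k}$ and $|A_k|_{2/3}\le2^{\gamma k}$. Fix $K\ge1$, and write $\poly$ for any quantity bounded by a polynomial in $n,m,K$ that depends only on $\omega$ and $\delta$. Set
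\[
J_k=\lceil\gamma k+\log_2(2n)\rceil,\qquad J=J_K,\qquad T=2nJ+1,\qquad\Lambda=8nT\,2^{(\gamma-1)K}.
\]
Steps 1 and 2 are carried out for each output coordinate, so there we treat $f$ as scalar.

\textbf{1. A Boolean expansion.} Fix a shift $t$, and let $1\le k\le K$. From the signs $\tau_{i,j}$ with $j<J_k$, we can compute with $\poly$ gates a dyadic point $x'\in\Omega$ such that $\|x'-x\|\le2n2^{-J_k}\le2^{-\gamma k}$. Indeed, evaluate the sum in \eqref{eq:fold}, add $t/T$ rounded to $J_k$ digits, and clamp to $[0,1-2^{-J_k}]$.

Now apply $A_k$, and compute a number $q_k\in2^{-k}\Z$ within $2^{-k}$ of $A_k(x')$. Since $|A_k|\le2$, only $O(k)$ output digits matter, and this takes $\poly$ further gates. The H\"older bound gives
\[
|q_k-f(x)|\le3\cdot2^{-k},
\]
which also holds for $q_0=0$. So $2^k(q_k-q_{k-1})$ is an integer in $[-9,9]$. Write it in unary as $\frac12\sum_{r=1}^{18}\zeta_{k,r}$ with $\zeta_{k,r}\in\{\pm1\}$. Then
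\begin{equation}\label{eq:expand}
\frac{q_K}{9K}=\frac1{18K}\sum_{k=1}^K\sum_{r=1}^{18}2^{-k}\zeta_{k,r}.
\end{equation}
The circuit $E_k$ that computes $(\zeta_{k,r})_r$ from the signs consists of $A_k$, of $A_{k-1}$ if $k>1$, and of $\poly$ other gates. Placing these in separate layers gives $|E_k|_{2/3}\le\poly\cdot2^{\gamma k}$.

\textbf{2. The program.} For each shift $t$:
\begin{enumerate}
\item[(a)] Compute all $\Lambda v_{i,j}$ with $j<J$, using $|u|=\max(u,-u)$.
\item[(b)] For each $k\le K$, run $E_k$ on the inputs $[\Lambda v_{i,j}]_{2^{-k}}$, $j<J_k$, with AND, OR and NOT replaced by $\min$, $\max$ and negation.
\item[(c)] Average the $18K$ outputs.
\end{enumerate}
Take the median of the $T$ averages, using $O(T^2)$ gates $\min$ and $\max$. Let $g$ be $9K$ times this median.

Suppose that $t$ is good for $x$. Since $2^{J_k}\le4n2^{\gamma k}$ and $\gamma\ge1$, we have $\Lambda|v_{i,j}|\ge\Lambda2^{-J_k}/(2T)\ge2^{-k}$ for $j<J_k$. The inputs in (b) are therefore exactly $2^{-k}\tau_{i,j}$. On $\{\pm2^{-k}\}$ the real gates act as the Boolean ones, so the outputs are $2^{-k}\zeta_{k,r}$, and their average is \eqref{eq:expand}. By Proposition \ref{prop:shift} this happens for a majority of the shifts. Thus $|g(x)-f(x)|\le3\cdot2^{-K}$ for every $x\in\Omega$.

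\textbf{3. The cost.} Give each of the $mTK$ circuits $E_k$ its own layers. Its gates have amplitude at most $2^{-k}$, whether or not the shift is good. Its contribution to $\sum_\ell\nu_\ell^{2/3}$ is therefore at most
\[
\big(2^{-k}|E_k|_{2/3}\big)^{2/3}\le\big(\poly\cdot2^{(\gamma-1)K}\big)^{2/3}.
\]
There are $\poly$ other gates, each of amplitude at most $\Lambda$. Proposition \ref{prop:program} with $\kappa=9K$ gives a network with
\[
\|f_\theta-f\|_\infty\le3\sqrt m\,2^{-K},\qquad R(\theta)\le\poly\cdot2^{(\gamma-1)K}.
\]
For $\epsilon<1$, take the least $K$ with $3\sqrt m\,2^{-K}\le\epsilon$. Then $\epsilon^{\omega-1}R(\theta)\le\poly\cdot2^{-\delta K}$, which is bounded uniformly in $K$ by a polynomial in $n$ and $m$. For $\epsilon\ge1$, take the zero network.
\end{proof}

\section{The Role of Clamping}\label{sec:clamp}

A layer costs nothing if the output is insensitive to what it writes. It also costs nothing if it reads only coordinates that vanish on true activations. Without clamping, layers of the second kind can repair any damage to earlier layers, and so make those free as well. The network then pays only for \emph{checking} a computation.

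\begin{prop}\label{prop:collapse}
Suppose that for some $\omega>1$ and $\gamma>0$ we have $\|f\|_{M^\gamma(L_2(\pi))}\le\poly(n)\|f\|_{R_\circ^\omega}$ for all $n$, all $\pi$ and all scalar $f$. Then $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$.
\end{prop}

\begin{proof}
Let $\chi:\{\pm1\}^n\to\{0,1\}$ be the indicator of a language in $\mathsf{NP}\cap\mathsf{coNP}$ at length $n$. There are polynomial-size circuits $G_0,G_1$ such that $\chi(y)=i$ if and only if $G_i(y,u)$ accepts some witness $u$. Take circuits $U$ and $E$, of any size, such that $U$ finds a witness and $E$ decides the language.

Extend these circuits to real inputs by $\min$, $\max$ and negation, with $+1$ for true. If all inputs have absolute value in $[r,r']$ with $r>0$, then by induction so do all gates, and their signs follow the Boolean computation. Compute, in this order,
\begin{gather*}
y=2x-1,\qquad u=U(y),\qquad\mu=\min_j|y_j|,\qquad p_i=\min\big(\mu,\sigma(G_i(y,u))\big),\\
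\rho=\mu-p_0-p_1,\qquad v_j=\max(-\rho,\min(\rho,y_j)),\qquad f=p_1+\sigma(E(v)).
\end{gather*}

Write $\chi=\chi(\sgn y)$. We claim that $f=\mu\chi$ for every real $y$, \emph{even if $u$ is replaced by an arbitrary real vector}. If $\mu=0$, then $p_i$, $\rho$, $v$ and $f$ all vanish. Otherwise $p_{1-\chi}=0$: this follows from the signs when $u$ has no zero entry, and by continuity in general. Hence $\rho=\mu-p_\chi\in[0,\mu]$ and $v=\rho\sgn y$, so $f=p_1+\rho\chi=\mu\chi$. Moreover, the true value $u=U(y)$ gives $p_\chi=\mu$, and so $v=0$.

Turn this computation into a ResNet as in Proposition \ref{prop:program}, with one gate per layer.
\begin{itemize}
\item After a layer of $U$, the unclamped tail depends only on $y$. The entry of $D_\ell$ at the written coordinate can tend to $0$, and then so does $a_\ell$.
\item A layer of $E$ has no bias and reads only coordinates that vanish on $\Omega$. So $w_\ell=0$.
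\item The remaining $\poly(n)$ gates have amplitude $O(1)$. All tails are $O(1)$-Lipschitz, because only the gates for $y$, $\rho$ and $f$ can expand the sup norm, and a path meets at most three of them.
\end{itemize}
Thus $R_\circ(\theta)\le\poly(n)$. Since $\|f\|_\infty\le1$, also $\|f\|_{R_\circ^\omega}\le\poly(n)$.

On $\{0,1\}^n$ we have $f(x)=\chi(2x-1)$. For every $\pi$ on this set, the hypothesis gives a polynomial-size circuit with $L_2(\pi)$ error at most $\frac14$. Comparing its output with $\frac12$ decides the language with error probability at most $\frac14$. By the minimax theorem, as in \citep{yao}, some distribution over such circuits is correct with probability at least $\frac34$ on every input. By Hoeffding's inequality and a union bound, as in \citep{adleman}, the majority of some $O(n)$ of them is correct on all inputs.
\end{proof}

\section{Conclusion}

The sandwich bound needs one sampling estimate and one counting argument about shifts. The factor two between its exponents is visible in the proof: the construction pays once for each gate, while sampling spends the square of the complexity. Section \ref{sec:clamp} also gives a test for future variants of the parameter complexity. If a variant is to control circuit size, it should not measure activations only on true inputs while letting the network correct errors for free elsewhere.

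\end{document}
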